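# A Direct Proof of the Convex Ordering Theorem for Global Iceberg Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—The accuracy analysis of the distributed iceberg detector of Zhao, Lall, Ogihara, and Xu rests on a comparison theorem. If $\varphi$ is convex, $X_1,\ldots,X_n$ are exchangeable and non-negative, and $a$ is majorized by $b$, then $\sum_i\varphi(a_i)X_i$ is below $\sum_i\varphi(b_i)X_i$ in the increasing convex order. The usual proofs depend on a structure theorem for majorization, which expresses $a$ as an average of permutations of $b$ or reaches $a$ from $b$ by a chain of transfers. In this paper we prove the full theorem directly from the definition of majorization, using two tangent lines and one summation by parts. We then recover the detector's false positive bound under its original assumptions: fully random grouping, and a gap between icebergs and non-icebergs.**

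## I. Introduction

A network operator who watches many links often needs to know whether some item, such as a destination address, is frequent over all the links together. Such an item is called a *global iceberg*. Zhao, Lall, Ogihara, and Xu [1] detect icebergs by hashing the items into groups and estimating the second frequency moment $F_2$ of each group with the sketch of [2]. A false alarm occurs when many small items collide in a group. Since the item counts are unknown, the probability of this event must be bounded for all admissible count vectors at once.

The main analytical result of [1], its Theorem 6, makes this possible. It compares any two count vectors related by majorization, and so identifies a worst case. The proof in [1] quotes four results. Two are rules for building convex functions, one is a theorem on expectations over exchangeable variables [3, 11.B.1], and the last is the fact that symmetric convex functions are Schur-convex [3, 3.C.2]. The difficulty lies in the last, which turns the partial-sum inequalities defining majorization into an inequality for a nonlinear function of $n$ variables.

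We give a proof that needs none of the four. It also needs no doubly stochastic matrices, no separation theorem, and no induction on the dimension.

### A. The "tangent" idea of the proof

We want to compare $\mathrm{E}[f(\sum_i\varphi(a_i)X_i)]$ with the same expression at $b$. Replacing $f$ and $\varphi$ by their tangent lines bounds the difference from below by a linear form $\sum_i v_i(b_i-a_i)$. The slopes $v_i$ depend on $a$ but not on $b$. Exchangeability lets us arrange the entries of $b$ as we please, so we give the largest entry to the largest slope, the second largest to the second, and so on. Summation by parts then shows that the linear form is non-negative. We never need to know how the slopes are ordered relative to $a$, which is why $\varphi$ may be non-monotone at no extra cost.

Section II fixes the definitions, and Section III contains the whole proof. Section IV applies the theorem to iceberg detection. Section V records some further properties of the argument. We compare it with earlier proofs and credit its ingredients in Section VI, and conclude in Section VII.

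## II. Problem Definition

*Definition 1 (Majorization):* For $a,b\in\mathbb{R}^n$, we write $a\le_M b$ if the two vectors have the same sum and, for every $k$, the $k$ largest entries of $a$ add up to at most the $k$ largest entries of $b$.

*Definition 2 (Exchangeability):* Real random variables $X_1,\ldots,X_n$ are *exchangeable* if permuting them leaves their joint distribution unchanged.

*Definition 3 (Increasing convex order):* We write $U\le_{icx}V$ if $\mathrm{E}[f(U)]\le\mathrm{E}[f(V)]$ for every non-decreasing convex $f:\mathbb{R}\to\mathbb{R}$ for which both expectations exist.

We allow infinite expectations. The definition in [1] also asks that $U$ and $V$ have finite means, which our proof does not require.

For a convex $\psi:\mathbb{R}\to\mathbb{R}$, let $\psi'$ denote the right derivative. It is finite and non-decreasing, and it is non-negative when $\psi$ is non-decreasing. The one inequality about convexity that we use is that a graph lies above its tangent:

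$$\psi(y)-\psi(x)\ \ge\ \psi'(x)\,(y-x)\qquad\text{for all }x,y\in\mathbb{R}. \tag{1}$$

## III. The Ordering Theorem

*Theorem 1 ([1, Theorem 6]):* Let $\varphi:\mathbb{R}\to\mathbb{R}$ be convex, and let $X_1,\ldots,X_n$ be exchangeable and non-negative. If $a\le_M b$, then

$$S_a:=\sum_{i=1}^n\varphi(a_i)X_i\ \ \le_{icx}\ \ S_b:=\sum_{i=1}^n\varphi(b_i)X_i .$$

*Proof:* Let $f$ be non-decreasing and convex. Suppose first that the $X_i$ are bounded, so that all the expectations below are finite. Put

$$v_i=\varphi'(a_i)\,\mathrm{E}[f'(S_a)X_i].$$

Renumber the pairs $(a_i,X_i)$ so that $v_1\ge\cdots\ge v_n$, and rearrange $b$ so that $b_1\ge\cdots\ge b_n$. This does not change $S_a$ and, by exchangeability, does not change the distribution of $S_b$. Since any $k$ entries of $a$ add up to at most its $k$ largest, the sums $D_k=\sum_{i\le k}(b_i-a_i)$ satisfy $D_k\ge0$ and $D_n=0$.

Apply (1) to $f$, then to $\varphi$ using $f'(S_a)X_i\ge0$, and then sum by parts:

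$$\begin{aligned}
\mathrm{E}[f(S_b)]-\mathrm{E}[f(S_a)]
&\ \ge\ \sum_{i=1}^n \mathrm{E}[f'(S_a)X_i]\,\big(\varphi(b_i)-\varphi(a_i)\big)\\
&\ \ge\ \sum_{i=1}^n v_i\,(b_i-a_i)\\
&\ =\ \sum_{k=1}^{n-1}(v_k-v_{k+1})D_k+v_nD_n\ \ge\ 0 .
\end{aligned} \tag{2}$$

For unbounded variables, let $J_M$ be the indicator of the event $\max_i X_i\le M$. The variables $J_MX_i$ are bounded, non-negative, and exchangeable. Applying (2) to them and cancelling $f(0)\Pr[J_M=0]$ gives $\mathrm{E}[J_Mf(S_a)]\le\mathrm{E}[J_Mf(S_b)]$. Let $M\to\infty$, using monotone convergence on the positive and negative parts. ∎

*Remark:* The theorem also holds when $\varphi$ is convex only on an interval containing the entries of $a$ and $b$. Interpolate $\varphi$ linearly between these finitely many points and extend the two outer pieces. The result is convex on $\mathbb{R}$ and gives the same $S_a$ and $S_b$.

## IV. Bounding False Positives with $F_1$ Information

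We now derive the consequences that [1] draws from the theorem. There are $n$ items with non-negative aggregate counts. Each item is placed in one of $g$ groups, uniformly and independently. Fix a group and let $X_i$ indicate that item $i$ lands in it. For a count vector $c$, the $F_2$ of the group is $X_c=\sum_i c_i^2X_i$.

### A. The Worst-Case Counts

*Corollary 2 ([1, Corollary 7 and Eq. (3)]):* Let $B>0$, and let $k$ be an integer with $1\le k\le n$. Suppose that $0\le c_i\le B$ for all $i$ and that $\sum_i c_i\le kB$. Let $c^*$ consist of $k$ entries equal to $B$ followed by zeros. Then $X_c\le_{icx}X_{c^*}$. For every $A>0$, writing $\tau=A/B^2$,

$$\Pr[X_c\ge A]\ \le\ \inf_{\theta>0}\frac{\mathrm{E}[e^{\theta X_{c^*}/B^2}]}{e^{\theta\tau}}\ =\ \inf_{\theta>0}\,e^{-\theta\tau}\Big(1+\frac{e^\theta-1}{g}\Big)^{k}. \tag{3}$$

If moreover $\beta>1$ and $g\ge\beta k/\tau$, then

$$\Pr[X_c\ge A]\ \le\ \big(e^{1-1/\beta}/\beta\big)^{\tau}. \tag{4}$$

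*Proof:* Raise entries of $c$ within $[0,B]$ until they add up to $kB$. This can only increase $X_c$. Any $j$ entries now add up to at most $\min(j,k)B$, so $c\le_M c^*$. Theorem 1 with $\varphi(x)=x^2$ gives the ordering.

Markov's inequality and the ordering, both applied with $f(x)=e^{\theta x/B^2}$, give the inequality in (3). The equality holds because $X_{c^*}/B^2$ is binomial with parameters $k$ and $1/g$.

For (4), take $\theta=\ln\beta$ and note that

$$\Big(1+\frac{\beta-1}{g}\Big)^k\le e^{k(\beta-1)/g}\le e^{\tau(1-1/\beta)}. \qquad ∎$$

### B. The Detection Guarantee

An iceberg is an item with count at least $T>0$. The *gap assumption* says that every other item has count at most $B=\lambda T$, where $0<\lambda<1$. The detector of [1] estimates the $F_2$ of each group and flags the group if the estimate is at least $(1-\epsilon)T^2$, where $0<\epsilon<1$. We assume that, given the grouping, each estimate has relative error at most $\epsilon$ with probability at least $1-\delta$. The sketch of [2] provides this.

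*Corollary 3:* Under these assumptions, suppose that the non-iceberg counts add up to at most $kB$, for an integer $1\le k\le n$. Let

$$\tau=\frac{1-\epsilon}{(1+\epsilon)\lambda^2},\qquad \beta>1,\qquad g\ge\frac{\beta k}{\tau}.$$

Given that a fixed group contains no iceberg, it is flagged with probability at most $\delta+(e^{1-1/\beta}/\beta)^\tau$. Given that it contains one, it is flagged with probability at least $1-\delta$.

*Proof:* Let $c$ be the count vector with the iceberg entries replaced by zero. Then $X_c$ is independent of where the icebergs land, and it equals the $F_2$ of the group when none lands there. In that case a flag requires either a failed estimate or $(1+\epsilon)X_c\ge(1-\epsilon)T^2$. The latter event is $X_c\ge\tau B^2$, whose probability is bounded by (4). If the group contains an iceberg, its $F_2$ is at least $T^2$, so a successful estimate flags it. ∎

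If the total count $F_1=L>0$ is known, we may take $k=\min(n,\lceil L/B\rceil)$. Without it we may always take $k=n$. For $\epsilon\le1/2$ a false flag with a successful estimate requires $X_c\ge T^2/3$. So (4), with $A=T^2/3$, $\beta=2$, and $g\ge6n\lambda^2$, gives the bound $\delta+(e/4)^{1/(6\lambda^2)}$ of [1, Theorem 2].

**Numerical example:** For $\lambda=1/3$, $\epsilon=1/2$, and $\beta=9$, we have $\tau=3$. Then $3k$ groups keep the false positive probability of each group at most $\delta+e^{8/3}/729\approx\delta+0.0197$, in agreement with [1].

## V. Properties

### A. Where the Hypotheses Are Used

Each hypothesis of Theorem 1 has a single role in (2), so two classical variants (see [3], [4]) follow from the same lines.

1) The equality of the sums of $a$ and $b$ only removes the term $v_nD_n$. If $\varphi$ is non-decreasing, then $v_n\ge0$ and it suffices that $D_n\ge0$. In that case the theorem holds under weak majorization, where the sum of $a$ may be smaller than the sum of $b$.

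2) The signs of $f'$ and of the $X_i$ matter only in the second inequality of (2), which is an equality when $\varphi(x)=x$. Hence $a\le_M b$ implies $\mathrm{E}[f(\sum_ia_iX_i)]\le\mathrm{E}[f(\sum_ib_iX_i)]$ for every convex $f$ and all exchangeable real $X_i$, whenever the expectations exist. Here the truncation uses $\max_i|X_i|$.

### B. The Tail Bound Alone

A reader who wants only the tail bound (3) can skip the ordering entirely, because the indicators in Section IV are independent. Put $x_i=c_i/B\in[0,1]$ and let $\theta>0$. Since $x_i^2\le x_i$ and $z\mapsto z^{x_i}$ is concave,

$$\mathrm{E}[e^{\theta X_c/B^2}]\ \le\ \prod_i\mathrm{E}\big[(e^{\theta X_i})^{x_i}\big]\ \le\ \prod_i\big(\mathrm{E}[e^{\theta X_i}]\big)^{x_i}\ =\ \Big(1+\frac{e^\theta-1}{g}\Big)^{\sum_i c_i/B}.$$

Markov's inequality now gives (3), even with $\sum_i c_i/B$ in place of the integer $k$. This is a convexity estimate of the kind used by Hoeffding [5]. It handles only exponential test functions and independent variables, so it does not replace Theorem 1.

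## VI. Background and Related Work

Theorem 1 and the corollaries of Section IV are due to Zhao *et al.* [1]. The comparison of linear combinations of exchangeable variables goes back to Marshall and Proschan [4]. Yu [6] lists later developments, including the work of Eaton and Olshen [7].

The shortest earlier route to Theorem 1 that we know starts from Rado's theorem [8], which says that $a\le_M b$ makes $a$ a convex combination of permutations of $b$. One then applies Jensen's inequality to $\varphi$ and to $f$, and uses exchangeability. This is brief once Rado's theorem is granted, but that theorem carries the difficulty. It has two standard proofs. One combines the Hardy–Littlewood–Pólya theorem [9] with Birkhoff's theorem, as in the recent survey of Garcia *et al.* [10]. The other, shorter one combines the separating hyperplane theorem with summation by parts; Lewis [11] states the linear criterion that it produces.

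A second route reduces the problem to vectors that differ in two coordinates. It needs the lemma that $a$ is reachable from $b$ by finitely many transfers [9], whose inductive proof must choose each transfer and check that majorization survives it. Pan, Xu, and Hu [12] and Gonçalves, Madrid, and Ramos [13] use this reduction for related comparisons.

The table shows what each route requires, besides exchangeability, when written out from Definition 1.

| Route | Step that uses majorization | Step that uses convexity |
|---|---|---|
| Birkhoff | Construct a doubly stochastic matrix and decompose it into permutations | Jensen for $\varphi$ and $f$ |
| Transfers | Construct a chain of transfers by induction | Jensen for $\varphi$ and $f$ at each transfer |
| Separation | Summation by parts, then the separation theorem in $\mathbb{R}^n$ | Jensen for $\varphi$ and $f$ |
| This paper | Summation by parts | Tangent lines for $\varphi$ and $f$ |

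The separation route is the closest to ours, and we borrow from it the step of sorting $b$ to match a linear functional. That route treats every functional in order to deduce that suitable averaging weights exist. We write down the one functional $v$ that matters, so the separation theorem and the weights both disappear. The only added cost is the truncation for unbounded variables, which does not arise for indicators.

Combining slopes with summation by parts is also classical. It is the method of Fuchs's proof [14] of the majorization inequality for sums $\sum_i\varphi(a_i)$; see also Niculescu and Stănescu [15]. In abstract terms, $v$ is a subgradient at $a$ of $u\mapsto\mathrm{E}[f(\sum_i\varphi(u_i)X_i)]$, and the corresponding argument for general symmetric convex functions may well be folklore. We claim no novelty for these devices. Our contribution is the explicit proof (2), which we have not seen given for this theorem, and which needs neither the convexity of that function nor the existence of subgradients in $\mathbb{R}^n$.

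## VII. Conclusion

We have proved the convex ordering theorem of [1] for every convex $\varphi$ and all non-negative exchangeable variables, starting from the partial-sum definition of majorization. After the slopes are sorted, the proof is a single three-line computation followed by a routine truncation. The worst-case count vector and the false positive bounds of the iceberg detector follow with their original constants.
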